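\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\opnorm}[1]{\left\|#1\right\|_{\mathrm{op}}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Wi}{\mathcal{W}_{\mathrm{init}}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}(\mathcal{W}_{\mathrm{init}},R)}

\title{A note on Linear Bottleneck Networks:\\ a Short Proof of the Transition to Multilinearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

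\begin{document}
\maketitle

\begin{abstract}
Consider a randomly initialized linear network with $B-1$ narrow hidden layers, all other hidden layers having width $m$. Zhu, Pandit and Belkin showed that, with probability $1-e^{-\Omega(m)}$, it stays within $O(1/\sqrt m)$ of a multilinear polynomial of degree $B$ in its weights, throughout a ball of constant radius. We give a half-page proof with explicit constants. The approximation follows by multiplying out the perturbed weight matrices and counting powers of $m$. The degree is read off from rank-one perturbations along which the network is exactly a product of scalars. The same two formulas show that the rate is optimal, and give an approximation that is jointly linear in all the weights between consecutive bottlenecks.
\end{abstract}

\section{Introduction}

Near its random initialization, a wide neural network (WNN) is almost a linear function of its parameters~\cite{liu}, which accounts for the kernel description of its training~\cite{jacot}. Narrow hidden layers destroy this property. For a bottleneck neural network (BNN) with linear activations, Zhu, Pandit and Belkin~\cite{zpb} found what replaces it: with $B-1$ bottlenecks, the network approaches a multilinear polynomial of degree $B$, whatever its depth.

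Their proof regards the network as a cascade of $B$ wide blocks and follows derivative tensors through the cascade. It is natural to ask,
\begin{center}
\textit{Can the degree $B$ be seen directly in the formula for the network?}
\end{center}

It can. A network with $L$ layers is a product of $L$ matrices, each of operator norm $O(\sqrt m)$ at initialization, and it carries exactly $L-B$ normalizing factors $1/\sqrt m$. If $k$ of the matrices are replaced by bounded perturbations, the resulting term has size
\[
O\big(m^{(L-k)/2}\,m^{-(L-B)/2}\big)=O\big(m^{(B-k)/2}\big).
\]
So all terms of degree greater than $B$ vanish as $m$ grows. It remains only to exhibit one term of degree $B$ that does not.

\subsection{Main contributions}

\begin{enumerate}
\item We give a short proof of the general theorem of~\cite[Section 4]{zpb}, including its exponentially small failure probability and the $\Omega(1)$ lower bound on the $B$-th derivative. See Theorem~\ref{thm:main} in Section~\ref{sec:multi}, which can be read directly after Section~\ref{sec:prelim}. The only result quoted is the standard bound on the norm of a Gaussian matrix.
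\item As a complement, we treat joint linearity in the weights of each block, for the four-layer network of~\cite[Section 3]{zpb} in Theorem~\ref{thm:bilinear} and in general in Corollary~\ref{cor:block}. Here the error is $O(1/\sqrt m)$ with a random constant whose law does not depend on $m$. Appendix~\ref{app:sharp} shows that a nonrandom constant is impossible.
\end{enumerate}

\paragraph{What is no longer needed.}
The proof in~\cite{zpb}, the only earlier one we know, bounds a Lagrange remainder. It splits the $(B+1)$-st derivative tensor into pieces, runs a recursion over the blocks, and optimizes over the ways of distributing the derivatives among them. Blocks that receive no derivative are handled by a separate $O(\log m)$ bound on the output of a WNN. That bound is proved by induction on depth, and its failure probability is not exponentially small in $m$. The lower bound on the $B$-th derivative uses another induction.

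Our proof of Theorem~\ref{thm:main} has no remainder formula, tensor splitting, recursion over blocks or optimization. Most importantly, it needs no separate estimate of the output of a block. The crude product of operator norms loses a factor $\sqrt m$ on an unperturbed block. But each such block forces an additional perturbation into some other block, which gains the factor back. Only the total number of perturbed layers matters.

\subsection{Background and related works}

The model and the theorem are due to~\cite{zpb}. We also keep two ideas from that proof: bounding a derivative by a product of operator norms, done there within each block, and testing the $B$-th derivative on the last layer of each block. The failure of linearity in the presence of a bottleneck was shown in~\cite{liu}. Littwin et al.~\cite{littwin} showed that an infinitely wide linear network with one bottleneck trains like a two-layer linear network, which is a dynamical counterpart of bilinearity.

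Multiplying out perturbed weight matrices is a standard device for deep linear networks. It appears in the convergence analysis of Du and Hu~\cite{duhu}, and Bernstein~\cite[Lemma 6.2]{bernstein} gives closely related perturbation bounds in terms of layerwise operator norms. The idea that scaling alone can suppress higher-order terms is central to~\cite{chizat}.

It is classical that Gaussian matrices applied in succession stretch a vector by independent $\chi$-distributed factors; see~\cite{cohen}, and~\cite[Lemma 6.1]{duhu} for the resulting concentration. The reduction of a linear network to a product of scalars along aligned directions is familiar from~\cite{saxe}, and aligned rank-one perturbations are used to compute curvature in, for example,~\cite{ghosh}. Our contribution is the observation that these tools, applied once to the whole network, suffice for the theorem.

\section{Preliminaries}\label{sec:prelim}

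We write $[n]=\{1,\dots,n\}$. The Euclidean or Frobenius norm is $\norm{\cdot}$, and the operator norm is $\opnorm{\cdot}$. For the $k$-th derivative of a function $f$, $\opnorm{D^kf}$ is the supremum of $\norm{D^kf[U_1,\dots,U_k]}$ over unit directions $U_1,\dots,U_k$. A \emph{standard Gaussian} vector or matrix has independent $\mathcal N(0,1)$ entries.

\begin{definition}[$n$-jet]
The $n$-jet $J^nf$ at a point is the Taylor polynomial of $f$ of order $n$ at that point, written as a function of the displacement.
\end{definition}

\begin{definition}[Multilinear function]
A function of several arguments is multilinear if it is linear in each one when the others are fixed. As in~\cite{zpb}, ``linear'' allows a constant term.
\end{definition}

\subsection{Bottleneck Networks}

\begin{definition}[WNN and BNN~\cite{zpb}]
Fix $B\ge1$, depths $L_1,\dots,L_B\ge2$, dimensions $d_0,\dots,d_B$, and a width $m\ge d_{\max}:=\max_b d_b$. The $b$-th block is the WNN from $\Real^{d_{b-1}}$ to $\Real^{d_b}$ given by
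\[
f_b(\W_b;\mathbf z)=\frac{1}{\sqrt m}W_b^{(L_b)}\cdots\frac{1}{\sqrt m}W_b^{(2)}\frac{1}{\sqrt{d_{b-1}}}W_b^{(1)}\mathbf z ,
\]
whose hidden layers all have width $m$. The BNN with $B-1$ bottlenecks is $g=f_B\circ\dots\circ f_1$.
\end{definition}

Let $L=L_1+\dots+L_B$, and number the weight matrices consecutively from the input as $\Wc=(W_1,\dots,W_L)$. Let $I_b\subseteq[L]$ be the indices of block $b$, and let $T=\{\max I_1,\dots,\max I_B\}$ be the set of last layers. Each of the $L-B$ matrices with index outside $T$ has $m$ rows. Collecting the normalizations gives
\begin{equation}\label{eq:net}
g(\Wc;\x)=\kappa\,m^{(B-L)/2}\,W_L\cdots W_1\x,\qquad \kappa:=(d_0d_1\cdots d_{B-1})^{-1/2}.
\end{equation}

\paragraph{Network initialization.}
The initial weights $\Wi=(A_1,\dots,A_L)$ are independent standard Gaussian matrices. None has more than $m$ rows or columns. By the Gaussian norm bound (Lemma~\ref{lem:gauss} with $s=\sqrt m$), the event
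\begin{equation}\label{eq:event}
\mathcal E=\big\{\opnorm{A_i}\le3\sqrt m\ \text{ for all } i\in[L]\big\}
\qquad\text{satisfies}\qquad \Prob(\mathcal E)\ge1-2Le^{-m/2}.
\end{equation}
For $R>0$, the ball $\Ball$ consists of the weights $W_i=A_i+\Delta_i$ with $\norm{\Delta_i}\le R$ for all $i$. In this ball $\opnorm{\Delta_i}\le R$ as well. All jets are taken at $\Wi$.

\paragraph{Multiplying out.}
Substituting $W_i=A_i+\Delta_i$ in~\eqref{eq:net} gives
\begin{equation}\label{eq:expand}
g=\sum_{S\subseteq[L]}g_S,\qquad g_S:=\kappa\,m^{(B-L)/2}\,X_L\cdots X_1\x,\qquad
X_i=\begin{cases}\Delta_i,& i\in S,\\ A_i,& i\notin S.\end{cases}
\end{equation}

\section{Linear network with one bottleneck}\label{sec:one}

We first illustrate~\eqref{eq:expand} with $B=2$, $L_1=L_2=2$, input dimension $d_0=d$ and bottleneck width $d_1=r$. The bilinear model of~\cite{zpb} consists of the value at initialization, the gradient term, and the Hessian term that mixes $\W_1=(W_1,W_2)$ with $\W_2=(W_3,W_4)$. In our notation it is
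\[
q=g_\emptyset+\sum_{i=1}^4g_{\{i\}}+\sum_{i\in\{1,2\}}\ \sum_{j\in\{3,4\}}g_{\{i,j\}}.
\]

\begin{theorem}[Transition to bilinearity]\label{thm:bilinear}
There is a random variable $K$, whose law does not depend on $m$, such that with probability at least $1-8e^{-m/2}$, for all $\x$ and all $\Wc\in\Ball$,
\[
\norm{g-q}\le\frac{(6KR^2+12R^3+R^4)\norm{\x}}{\sqrt{rd}\,\sqrt m}.
\]
\end{theorem}

\begin{proof}
The difference $g-q$ has seven terms, each with prefactor $1/(m\sqrt{rd})$. On $\mathcal E$, the matrix product has operator norm at most $3\sqrt mR^3$ in each of the four terms with $|S|=3$, and at most $R^4$ in the term with $|S|=4$. The remaining terms, $S=\{1,2\}$ and $S=\{3,4\}$, leave a whole block unperturbed. For these we use the following lemma, which holds for every BNN.

\begin{lemma}\label{lem:block}
There is a random variable $K\ge1$, with law depending only on $d_0,\dots,d_B$, such that for every block $I_b=\{i,\dots,j\}$,
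\[
\opnorm{A_jA_{j-1}\cdots A_i}\le K\opnorm{A_{j-1}\cdots A_i}.
\]
Moreover, $\Prob(K>2\sqrt{d_{\max}}+s)\le2Be^{-s^2/2}$ for all $s\ge0$.
\end{lemma}

By the lemma, each of the two remaining products has norm at most $3\sqrt mKR^2$ on $\mathcal E$. Adding the seven bounds proves the theorem.
\end{proof}

\begin{remark}
The model $q$ is not close to linear. Equation~\eqref{eq:lower} below, with $T=\{2,4\}$, shows that its mixed Hessian has norm at least $\norm{\x}/(2\sqrt{rd})$ with probability at least $1-2e^{-m/11}$.
\end{remark}

\begin{remark}\label{rem:constant}
The bilinearity theorem of~\cite{zpb} is stated with error $O(1/\sqrt m)$ and probability $1-12e^{-m/32}$, although the Hessian estimate used to prove it has an extra factor $\log m$. Theorem~\ref{thm:bilinear} gives that statement with a constant depending on $K$, and $s=\log m$ in Lemma~\ref{lem:block} gives the logarithmic version. With a nonrandom constant the statement is false; see Appendix~\ref{app:sharp}. This issue does not affect Theorem~\ref{thm:main}.
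\end{remark}

\subsection{Proof of Lemma~\ref{lem:block}}

The matrix $P=A_{j-1}\cdots A_i$ has size $m\times d_{b-1}$. Choose $Q\in\Real^{m\times d_{b-1}}$, as a function of $P$, with orthonormal columns and $P=QQ^\top P$. Since $A_j$ is independent of $Q$, the matrix $G_b=A_jQ$ is standard Gaussian of size $d_b\times d_{b-1}$. Also $\opnorm{A_jP}=\opnorm{G_bQ^\top P}\le\opnorm{G_b}\opnorm{P}$. The matrices $G_b$ are independent because they come from different blocks. Take $K=\max\{1,\opnorm{G_1},\dots,\opnorm{G_B}\}$. The tail bound follows from Lemma~\ref{lem:gauss} and a union bound. \qed

\section{Linear networks with multiple bottlenecks}\label{sec:multi}

We now prove the main theorem of~\cite{zpb}, for any depth, any number of bottlenecks and any output dimension. Nothing from Section~\ref{sec:one} is used. If $\x=0$ then $g$ vanishes identically, so we assume $\x\ne0$.

\begin{theorem}[Transition to multilinearity of degree $B$]\label{thm:main}
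Fix $\x\neq0$ and $R>0$. With probability at least $1-3Le^{-m/11}$, both of the following hold.
\begin{enumerate}
\item[(a)] For every $\Wc\in\Ball$,
\[
\norm{g(\Wc;\x)-(J^Bg)(\Wc-\Wi)}\le\frac{(3+R)^L\,\kappa\norm{\x}}{\sqrt m}.
\]
\item[(b)] The polynomial $J^Bg$ is multilinear in $(W_1,\dots,W_L)$ and has degree exactly $B$. Its top-order part stays bounded away from zero as $m\to\infty$:
\[
\opnorm{D^Bg(\Wi;\x)}\ge2^{-(L-B)/2}\,\kappa\norm{\x}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The term $g_S$ in~\eqref{eq:expand} is homogeneous of degree $|S|$ in $(\Delta_1,\dots,\Delta_L)$. Hence $J^Bg=\sum_{|S|\le B}g_S$. On $\mathcal E$, multiplying operator norms gives
\begin{equation}\label{eq:term}
\norm{g_S}\le\kappa\norm{\x}\,m^{(B-L)/2}\,(3\sqrt m)^{L-|S|}R^{|S|}
=\kappa\norm{\x}\,3^{L-|S|}R^{|S|}\,m^{(B-|S|)/2}.
\end{equation}
For $|S|>B$ the last factor is at most $1/\sqrt m$. Since $\sum_{S\subseteq[L]}3^{L-|S|}R^{|S|}=(3+R)^L$, part (a) follows.

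\smallskip
(b) No $\Delta_i$ occurs twice in any $g_S$, so $J^Bg$ is multilinear, of degree at most $B$. For the lower bound, follow the input through the initial network:
\[
\vv_0=\x/\norm{\x},\qquad\rho_i=\norm{A_i\vv_{i-1}},\qquad\vv_i=A_i\vv_{i-1}/\rho_i .
\]
Given $A_1,\dots,A_{i-1}$, the vector $A_i\vv_{i-1}$ is standard Gaussian. So $\rho_i>0$ almost surely, and $\rho_i^2\sim\chi^2(m)$ for $i\notin T$. For such $i$, Markov's inequality gives
\[
\Prob(\rho_i^2\le m/2)\le e^{m/4}\,\mathbb E\,e^{-\rho_i^2/2}=e^{m/4}\,2^{-m/2}\le e^{-m/11}.
\]
The matrix $V_i=\vv_i\vv_{i-1}^\top$ has norm one, and $(A_i+t_iV_i)\vv_{i-1}=(\rho_i+t_i)\vv_i$ for every $t_i\in\Real$. Therefore
\begin{equation}\label{eq:scalar}
g\big((A_i+t_iV_i)_{i\in[L]};\x\big)=\kappa\norm{\x}\,m^{(B-L)/2}\Big(\prod_{i=1}^L(\rho_i+t_i)\Big)\vv_L .
\end{equation}
Differentiate at $t=0$, once in each of the $B$ variables $t_i$ with $i\in T$. On the event $\mathcal F$ that $\rho_i^2>m/2$ for all $i\notin T$, we get
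\begin{equation}\label{eq:lower}
\opnorm{D^Bg(\Wi;\x)}\ge\kappa\norm{\x}\prod_{i\notin T}\frac{\rho_i}{\sqrt m}\ge2^{-(L-B)/2}\,\kappa\norm{\x}.
\end{equation}
In particular $J^Bg$ has degree exactly $B$. Finally, $\mathcal E\cap\mathcal F$ fails with probability at most $2Le^{-m/2}+Le^{-m/11}\le3Le^{-m/11}$.
\end{proof}

\begin{remark}\label{rem:radius}
Part (a) is deterministic on $\mathcal E$, so it holds for all inputs and all radii at once. For $R\le\sqrt m$ and $|S|>B$ we have $R^{|S|}m^{(B-|S|)/2}\le R^{B+1}/\sqrt m$. In that range~\eqref{eq:term} also bounds the error by $4^L\kappa\norm{\x}R^{B+1}/\sqrt m$.
\end{remark}

Multilinearity in Theorem~\ref{thm:main} refers to the individual weight matrices, as it does in the proof in~\cite{zpb}. The introduction of that paper also describes joint linearity in each block $\W_b$. For $B\ge2$ the jet does not have this property exactly, because it contains $g_{\{1,2\}}$. We obtain it by discarding such terms. Let
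\[
q=\sum_{S:\ |S\cap I_b|\le1\text{ for all }b}g_S .
\]
This function is multilinear in $(\W_1,\dots,\W_B)$. It retains $g_T$, the only term that contributes to the derivative taken in~\eqref{eq:lower}, so it satisfies the same lower bound.

\begin{corollary}[Joint linearity in each block]\label{cor:block}
Let $K$ be as in Lemma~\ref{lem:block}. On $\mathcal E$, for all $\Wc\in\Ball$,
\[
\norm{g-q}\le\frac{K^{B-1}(3+R)^L\,\kappa\norm{\x}}{\sqrt m}.
\]
\end{corollary}

\begin{proof}
Suppose $S$ meets some block at least twice, and misses exactly $z$ blocks. Then $z\le B-1$ and $|S|\ge B-z+1$. For each missed block, Lemma~\ref{lem:block} replaces one factor $3\sqrt m$ in~\eqref{eq:term} by $K$. Hence
\[
\norm{g_S}\le\kappa\norm{\x}\,3^{L-|S|}R^{|S|}\,K^z\,m^{(B-|S|-z)/2}\le\kappa\norm{\x}\,3^{L-|S|}R^{|S|}\,K^{B-1}/\sqrt m .
\]
Now sum over these $S$.
\end{proof}

\section{Conclusion and discussion}

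The limiting degree of a linear BNN is the number of its weight matrices minus the number of its factors $1/\sqrt m$. The estimate~\eqref{eq:term} shows that no higher degree survives, and the identity~\eqref{eq:scalar} shows that this degree does.

The approximation uses the initialization only through~\eqref{eq:event}. It therefore extends, with a different constant, to any initial matrices of operator norm $O(\sqrt m)$, whether or not they are Gaussian or independent.

\begin{thebibliography}{99}

\bibitem{bernstein}
J.~Bernstein. \emph{Optimisation \& Generalisation in Networks of Neurons}. PhD thesis, arXiv:2210.10101, 2022.

\bibitem{chizat}
L.~Chizat, E.~Oyallon and F.~Bach. On lazy training in differentiable programming. \emph{Advances in Neural Information Processing Systems} 32, 2019.

\bibitem{cohen}
J.~E.~Cohen and C.~M.~Newman. The stability of large random matrices and their products. \emph{Annals of Probability} 12(2):283--310, 1984.

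\bibitem{duhu}
S.~S.~Du and W.~Hu. Width provably matters in optimization for deep linear neural networks. \emph{International Conference on Machine Learning}, 2019. arXiv:1901.08572.

\bibitem{ghosh}
A.~Ghosh, S.~M.~Kwon, R.~Wang, S.~Ravishankar and Q.~Qu. Learning dynamics of deep linear networks beyond the edge of stability. arXiv:2502.20531, 2025.

\bibitem{jacot}
A.~Jacot, F.~Gabriel and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{Advances in Neural Information Processing Systems} 31, 2018.

\bibitem{littwin}
E.~Littwin, O.~Saremi, S.~Zhai, V.~Thilak, H.~Goh, J.~M.~Susskind and G.~Yang. Implicit acceleration and feature learning in infinitely wide neural networks with bottlenecks. arXiv:2107.00364, 2021.

\bibitem{liu}
C.~Liu, L.~Zhu and M.~Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. \emph{Advances in Neural Information Processing Systems} 33, 2020.

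\bibitem{saxe}
A.~M.~Saxe, J.~L.~McClelland and S.~Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. \emph{International Conference on Learning Representations}, 2014.

\bibitem{vershynin}
R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, pages 210--268. Cambridge University Press, 2012. arXiv:1011.3027.

\bibitem{zpb}
L.~Zhu, P.~Pandit and M.~Belkin. A note on linear bottleneck networks and their transition to multilinearity. arXiv:2206.15058, 2022.

\end{thebibliography}

\newpage
\noindent{\Huge\textbf{Appendix}}
\appendix

\section{Sharpness of the error bounds}\label{app:sharp}

This appendix is not needed for the theorems above. We use the notation of the proof of Theorem~\ref{thm:main}, and set
\[
c=2^{-(L-B-1)/2}\,\kappa\norm{\x},\qquad Z=\prod_{i\in T\setminus\{L_1\}}\rho_i .
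\]

\begin{proposition}\label{prop:sharp}
On $\mathcal F$ the following hold, with suprema taken over $\Ball$.
\begin{enumerate}
\item[(a)] $\sup\norm{g-J^Bg}\ge cR^{B+1}/\sqrt m$.
\item[(b)] $\sup\norm{g-p}\ge cR^2Z/(2\sqrt m)$ for every function $p$ that is linear in $\W_1$, even if $p$ depends on $\Wi$.
\end{enumerate}
\end{proposition}

\begin{proof}
Note that $1\notin T$, since $L_1\ge2$.

(a) In~\eqref{eq:scalar} take $t_i=R$ for $i\in S:=T\cup\{1\}$, and $t_i=0$ otherwise. The only nonzero term of degree greater than $B$ is $g_S$. Its norm is $\kappa\norm{\x}m^{(B-L)/2}R^{B+1}\prod_{i\notin S}\rho_i$, and each of these $L-B-1$ factors $\rho_i$ exceeds $\sqrt{m/2}$.

(b) Take $t_1=t_{L_1}=\tau$, and $t_i=0$ otherwise. Along this line $p$ is linear in $\tau$, while $g$ is quadratic with leading coefficient of norm
\[
a=\kappa\norm{\x}\,m^{(B-L)/2}\prod_{i\ne1,L_1}\rho_i\ \ge\ cZ/\sqrt m .
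\]
So $h=g-p$ satisfies $\norm{h(R)-2h(0)+h(-R)}=2aR^2$. One of these three values of $h$ must have norm at least $aR^2/2$.
\end{proof}

Part (a) matches Remark~\ref{rem:radius} in both $R$ and $m$. For part (b), the $\rho_i$ are independent, because the conditional law of $\rho_i$ given $A_1,\dots,A_{i-1}$ is fixed. Thus $Z$ is a product of independent $\chi$ variables with $d_2,\dots,d_B$ degrees of freedom. For $B\ge2$ it is unbounded, and its law does not depend on $m$. For any constant $C$, the error in (b) therefore exceeds $C/\sqrt m$ with probability at least
\[
\Prob\big(Z>2C/(cR^2)\big)-Le^{-m/11},
\]
which tends to a positive limit. This proves the claim in Remark~\ref{rem:constant}.

\section{Technical lemma}

\begin{lemma}[{\cite[Corollary 5.35]{vershynin}}]\label{lem:gauss}
For a standard Gaussian matrix $A$ of size $N\times n$ and any $s\ge0$,
\[
\Prob\big(\opnorm{A}>\sqrt N+\sqrt n+s\big)\le2e^{-s^2/2}.
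\]
\end{lemma}

Theorem~\ref{thm:main} needs only a crude form of this bound, which the usual net argument (see~\cite{vershynin}) provides. Let $N,n\le m$. By comparing volumes, the unit spheres of $\Real^N$ and $\Real^n$ have $\frac14$-nets with at most $9^m$ points each. Approximating the top singular vectors by net points gives $\opnorm{A}\le\max\mathbf u^\top A\vv+\frac12\opnorm{A}$, where the maximum is over the two nets. Each $\mathbf u^\top A\vv$ is $\mathcal N(0,1)$, so
\[
\Prob\big(\opnorm{A}>8\sqrt m\big)\le81^me^{-8m}\le e^{-3m}.
\]
Using this in~\eqref{eq:event} proves Theorem~\ref{thm:main} without Lemma~\ref{lem:gauss}, with $(8+R)^L$ in place of $(3+R)^L$.

\end{document}
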